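# Greedy Classification Trees Are Optimal Tree Indexes for Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification tree becomes an index for approximate nearest neighbor (ANN) search when it is trained on sample queries labeled by their nearest neighbors. We prove that greedy training gives indexes that are worst-case optimal among trees. Our upper bounds hold for every corpus of $m$ points, every query distribution, and every dimension.

With oblique splits and the usual log-likelihood criterion, depth $O(\varepsilon^{-2}\log m)$ suffices for $(1+\varepsilon)$-approximate search at any fixed recall below one. With spherical splits and a regularized gain ratio, a constant number of trees of depth $O(\log m)$, with $O(m^\sigma)$ leaves and $O(m^\rho)$ candidates per leaf, suffices whenever
$$\rho+\bigl(1-(1+\varepsilon)^{-2}\bigr)^2\sigma>1 .$$
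If the inequality is reversed, no small ensemble of shallow trees suffices, however it is built. At $\rho=0$, the greedy learner thus reaches the space exponent of optimal data-dependent hashing with only $O(\log m)$ distance computations per query. Training takes polynomial time, and the error of an ensemble of $O(\log n)$ trees decays as $\log^2 n/n$ in the number $n$ of training queries.

## 1 Introduction

Hyvönen, Jääsaari, and Roos (2022) observed that selecting candidates for nearest neighbor search is a multilabel classification problem, so that a general-purpose classifier can serve as an index. They demonstrated this with trees grown by greedily maximizing a multinomial likelihood. They also asked for guarantees for such trees and for fast convergence rates, and they proposed oblique splits for high-dimensional data.

Behind these questions is a more basic one. Can a generic learning algorithm compete with data structures designed specifically for high-dimensional search? An analysis based on shrinking cell diameters cannot show that it does, since halving the diameters may take exponentially many cells in the dimension.

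In this article, we show that it can. We measure progress by the entropy of the labels, and prove that at every node either the labels already answer the queries or some split is informative. For spherical splits we find the sharp constant: one bit of routing can be made to reveal almost $\bigl(1-(1+\varepsilon)^{-2}\bigr)^2$ bits about the nearest neighbor. A greedy learner needs no knowledge of the geometry behind this fact, since it only has to prefer the more informative split.

After fixing notation (Sec. 2), we define the trees (Sec. 3) and discuss earlier results (Sec. 4). In Sec. 5 we bound the depth required by the likelihood criterion and derive convergence rates. In Sec. 6.1 we determine the trade-off between tree size and candidate set size achieved by the gain ratio. The lower bound of Sec. 6.2 shows that both results are tight.

## 2 Background and notation

### 2.1 Approximate nearest neighbor search

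Fix a corpus $c_1,\dots,c_m\in\mathbb R^d$, with $m\ge2$. Let $\mathrm{NN}_k(x)$ be the set of indices of the $k$ corpus points closest to $x$ in Euclidean distance, with ties broken by index. Let $r(x)$ be the $k$th smallest distance. The function $r$ is 1-Lipschitz. For $\varepsilon>0$, put
$$A(x):=\{j:\|x-c_j\|\le(1+\varepsilon)r(x)\},\qquad \alpha:=1-(1+\varepsilon)^{-2}.$$
We call the indices in $A(x)$ *acceptable* for $x$. The exact and approximate recall of a candidate set $S(x)$ are
$$\mathrm{Rec}:=\tfrac1k|S(x)\cap\mathrm{NN}_k(x)|,\qquad \mathrm{Rec}_\varepsilon:=\tfrac1k\min\{k,|S(x)\cap A(x)|\}.$$
When $k=1$, a query is *answered* if $S(x)$ contains an acceptable index. The closest candidate is then a $(1+\varepsilon)$-approximate nearest neighbor. The *error* is the probability that a query is not answered.

The $n\ge2$ training queries and the test query are independent draws from an arbitrary distribution $\mu$. Expected performance is taken over these draws and the randomness of the learner.

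### 2.2 Multilabel classification

The labels of $x$ are the elements of $\mathrm{NN}_k(x)$. At a node of a tree, let $X$ be uniform on the training queries in the node. Given $X$, let $Y$ be uniform on $\mathrm{NN}_k(X)$. This is the pick-all-labels reduction used by Hyvönen et al. (2022). We call the law $P$ of $(X,Y)$ the *node distribution*, and write $p_j:=P\{Y=j\}$ and $P(B):=P\{X\in B\}$. Note that $p_j\le1/k$.

Splitting the node by a set $B$ increases the multinomial log-likelihood per label by the mutual information
$$\mathrm{gain}(B):=I(\mathbb 1_B(X);Y).$$
Information is measured in nats, and $h$ denotes the binary entropy function.

We measure how far a node is from being resolved by
$$\mathrm{miss}(P):=\Pr\{Y'\notin A(X)\},\qquad Y'\sim p\text{ independent of }X. \tag{1}$$
This quantity appears only in the analysis.

### 2.3 Generalization

Halfspaces and balls in $\mathbb R^d$ become halfspaces under the map $x\mapsto(x,\|x\|^2)$, so together they have VC dimension at most $d+2$. Consider ensembles of binary trees with such splits, at most $S$ leaves in total, and at most $N$ indices per leaf. By Sauer's lemma, they assign candidate sets to any $2n$ points in at most $e^V$ ways, where
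$$V=O\bigl(S(d\ln n+N\ln m)\bigr).$$
For every learner with outputs in this class, the standard absolute and relative deviation bounds (Boucheron et al., 2005, Secs. 3 and 5.1) give
$$E[\text{test recall}]\ge E[\text{training recall}]-O\bigl(\sqrt{V/n}\bigr), \tag{2}$$
$$E[\text{test error}]\le 2E[\text{training error}]+O(V/n). \tag{3}$$
Inequality (2) holds for both kinds of recall.

## 3 Greedy trees as partitioning classifiers

We consider two split criteria. Write $q_v$ for the fraction of the training queries that reach the node $v$, and $P_v$ for its node distribution.

**Likelihood tree.** Each node of depth less than $\ell$ draws a fresh direction $g\sim N(0,I_d)$. It is then split by any halfspace whose gain is at least
$$\Gamma(g):=\max_\theta\ \mathrm{gain}\bigl(\{x:\langle g,x\rangle\le\theta\}\bigr).$$
Trivial splits are allowed. This definition covers exact maximization over all halfspaces, the best of any number of Gaussian directions, and local search started from the best threshold along $g$. The tree does not depend on $\varepsilon$.

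**Ratio tree.** This tree has parameters $\sigma,\lambda>0$. The *cost* of a node is
$$K_v:=\ln(1/q_v)+\lambda\cdot\mathrm{depth}(v).$$
A node is split if $K_v\le\sigma\ln m$ and some ball has positive gain. The split is a ball $B$ that maximizes
$$\frac{\mathrm{gain}(B)}{h(P_v(B))+\lambda}. \tag{4}$$
For $\lambda=0$, this is the gain ratio of Quinlan (1986). If the queries have unit norm, balls and halfspaces give the same splits. Section 6.1 shows that it is enough to search over a few random centers.

An internal node at depth $i$ has $q_v\ge m^{-\sigma}e^{\lambda i}$. Hence a ratio tree has at most $m^\sigma/(1-e^{-\lambda})$ internal nodes, and its depth is at most $1+(\sigma/\lambda)\ln m$.

**Natural classifier for a single tree.** Each leaf stores a list, which is the candidate set of every query that reaches the leaf. A *label list* consists of the indices that occur most often in the sets $\mathrm{NN}_k(x_i)$ of the training queries in the leaf. An *acceptance list* is defined in the same way from the sets $A(x_i)$.

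Each list maximizes the corresponding count among lists of its length. We will use the resulting *refinement property*: the leaves below a node together achieve at least the count that the node's own list would achieve.

**Natural classifier for an ensemble of trees.** For $k=1$, we grow $T$ trees in sequence. Each tree, including its lists, is trained only on the queries that the earlier trees leave unanswered. The candidate set is the union of the $T$ lists. We call this a *residual ensemble*.

## 4 Related work

The closest work is Hyvönen et al. (2022). It introduces the natural classifier for ANN search, and proves consistency for continuous query distributions when cell diameters vanish. Goel et al. (2008) had also learned candidate lists for fixed cells. Supervised partitions were studied by Cayton and Dasgupta (2007) and Dong et al. (2020), and boosted search trees by Li et al. (2011). Andoni and Beaglehole (2022) optimize hash trees in Hamming space while retaining the guarantee of locality-sensitive hashing.

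More recently, Khanna et al. (2026) learned a tree for exact search from sample queries. They obtain linear space and $o(md)$ query time, assuming Gaussian-like marginals and the existence of a perfect balanced halfspace tree. We allow approximation and polynomial space, and obtain logarithmic query time without either assumption.

Among designed data structures, those of Indyk and Motwani (1998) and Kushilevitz et al. (2000) use polynomial space for fixed $\varepsilon$ and answer queries in time polynomial in $d$ and $\log m$. The optimal hashing trade-off of Andoni et al. (2017) gives query time $dm^{o(1)}$ with space $m^{1/\alpha^2+o(1)}+O(dm)$. These constructions solve a fixed-radius problem and need a further search over radii. We reach the exponent $1/\alpha^2$ with $O(\log m)$ distance computations in total, whatever the range of distances.

The view of greedy tree growth as boosting is due to Kearns and Mansour (1999). Choromanska and Langford (2015) and Daumé et al. (2017) developed it for many classes, and our summation of gains along a tree follows this line of work. Those analyses *assume* that good splits exist. Our main contribution, Lemmas 1 and 2, is to prove that they exist for nearest neighbor labels. Entropy was used earlier in ANN search by Panigrahy (2006), to bound the number of buckets probed.

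Several tools in the proofs are borrowed:

- Lemma 1 represents distances by random projections, as in Baringhaus and Franz (2004).
- Lemma 2 uses the Gaussian channel view of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022) and the identity of Guo et al. (2005). Its rounding step is a layer-cake argument familiar from channel simulation (cf. Li and El Gamal, 2018).
- The lower bound combines hypercontractivity, as in Andoni et al. (2017), with a union bound over simple cells, as in Andoni and Razenshteyn (2016).

## 5 Depth of likelihood trees

The first lemma says that an unresolved node has an informative oblique split. Its bound involves neither the dimension nor the scale of the data. The proofs of both lemmas and of the lower bound are in Appendix A.

**Lemma 1.** *There is an absolute constant $a_0>0$ such that, for every node distribution $P$ and every $\varepsilon\in(0,1]$,*
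$$E_g\,\Gamma(g)\ge a_0\,\varepsilon^2\,\mathrm{miss}(P)^6 .$$

**Theorem 1.** *Grow a likelihood tree of depth $\ell\ge1$. For $\varepsilon\in(0,1]$ and $k\le N\le m$, put*
$$\delta_N:=C\left(\frac{\ln(m/k)}{\varepsilon^2\ell}\right)^{1/6}+C\sqrt{\frac{2^\ell(d\ln n+N\ln m)}{n}},$$
*where $C$ is a sufficiently large absolute constant. For every corpus and every query distribution:*

*(i) acceptance lists of length $k$ give $E\,\mathrm{Rec}_\varepsilon\ge1-\delta_k$;*

*(ii) label lists of length $N$ give $E\,\mathrm{Rec}\ge1-\delta_N-\mu\{x:|A(x)|>N\}$.*

*Proof.* Let $u_i:=E\sum_v q_v\,\mathrm{miss}(P_v)$, where the sum is over the nonempty nodes of depth $i$. By the chain rule, under the root distribution,
$$\sum_{v\text{ internal}}q_v\,\mathrm{gain}_v=I(Y;\text{leaf})\le I(Y;X)\le\ln(m/k).$$
Lemma 1 and Jensen's inequality give $a_0\varepsilon^2\sum_{i<\ell}u_i^6\le\ln(m/k)$. Thus, for some $i<\ell$,
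$$u_i\le\left(\frac{\ln(m/k)}{a_0\varepsilon^2\ell}\right)^{1/6}.$$

Consider a node of depth $i$ with distribution $P$. The training recall of its acceptance list is the average of the $k$ largest numbers $P\{j\in A(X)\}$. Since $p_j\le1/k$ and $\sum_jp_j=1$, this average is at least
$$\sum_jp_jP\{j\in A(X)\}=1-\mathrm{miss}(P).$$
The exact training recall of its label list is the sum of the $N$ largest $p_j$. This is at least $p(A(x))$ whenever $|A(x)|\le N$. Averaging over $x$ shows that it is at least
$$1-\mathrm{miss}(P)-P\{|A(X)|>N\}.$$
By the refinement property, both bounds pass to the leaves. Average over the nodes, take expectations, and apply (2). ∎

For any fixed target recall below one, depth $O(\varepsilon^{-2}\log m)$ and $d\log(2d)\,m^{O(1/\varepsilon^2)}$ training queries therefore suffice. In part (i), the tree returns exactly $k$ points and computes no distances to the corpus. Part (ii) shows that the same tree retrieves the *exact* neighbors once its lists are as long as the number of approximate ones.

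Part (ii) with $N=k$ also gives consistency. Suppose that the $k$th and $(k+1)$th distances differ almost surely, that $\ell\to\infty$, and that $2^\ell\ln n/n\to0$. Letting $\varepsilon\to0$ slowly shows that the exact recall tends to one.

An ensemble gives a much faster rate.

**Corollary 1.** *Let $k=1$ and $\varepsilon\in(0,1]$. A residual ensemble of $T$ likelihood trees of depth $\lceil64\ln m/(a_0\varepsilon^2)\rceil$, with acceptance lists of length one, has expected error at most*
$$2^{1-T}+m^{O(1/\varepsilon^2)}\,\frac{Td\ln n}{n}.$$

*Proof.* The bound on training recall in the preceding proof holds for every fixed training set. Each tree therefore answers at least half of the remaining training queries in expectation. Apply (3). ∎

With $T=\lceil\log_2n\rceil$, the error is $O(\log^2n/n)$ uniformly over query distributions. The dimension enters only as a linear factor.

## 6 Size of ratio trees

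### 6.1 The trade-off achieved by greedy growth

Lemma 1 bounds the information gained per level. The number of leaves is governed by the information gained per unit of split entropy, and here we obtain the sharp constant.

**Lemma 2.** *Let $\varepsilon>0$ and $0<\beta<\alpha^2$. There are $\kappa,\lambda_0\in(0,1)$, depending only on $\varepsilon$ and $\beta$, with the following property. If a node distribution satisfies $\mathrm{miss}(P)\ge1-\kappa$, then some ball $B$ satisfies*
$$\mathrm{gain}(B)\ge\beta\bigl(h(P(B))+\lambda_0\bigr).$$
*A randomized polynomial-time algorithm finds the center of such a ball with probability at least $\kappa$.*

Running times refer to real arithmetic with access to uniform and Gaussian samples. We can now prove the main result.

**Theorem 2.** *Let $k=1$, $\varepsilon>0$, $\sigma>0$, and $\rho\in[0,1)$, and assume that*
$$\rho+\alpha^2\sigma>1 .$$
*Fix any sufficiently small $\lambda>0$. Grow a residual ensemble of $T$ ratio trees. In each leaf, store a label list of length $\lfloor m^\rho\rfloor$ and an acceptance list of length one.*

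*Each tree has $O(m^\sigma)$ leaves and depth $O(\log m)$. For every corpus and every query distribution, the expected error is at most*
$$2e^{-bT}+C\,\frac{T\,m^\sigma(d\ln n+m^\rho\ln m)}{n}. \tag{5}$$
*The threshold for $\lambda$ depends only on $\varepsilon,\sigma,\rho$. The constants $b,C>0$ and the implied constants depend only on these parameters and $\lambda$.*

*Proof.* The bounds on size and depth were shown in Sec. 3. Choose $\beta<\alpha^2$ with $\rho+\beta\sigma>1$. Take $\kappa$ and $\lambda_0$ from Lemma 2, and let $\lambda\le\lambda_0$.

Consider one tree, grown on an arbitrary training set. Call a node *easy* if $\mathrm{miss}(P_v)<1-\kappa$. Draw $(X,Y)$ from the root distribution, and follow $X$ to the first node $w$ that is easy or has $K_w>\sigma\ln m$. This node exists: by Lemma 2, any node satisfying neither condition is split. Since the split maximizes (4), every proper ancestor $v$ of $w$ is split by a ball $B_v$ with
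$$\mathrm{gain}(B_v)\ge\beta\bigl(h(P_v(B_v))+\lambda\bigr).$$

Multiply by $q_v$ and sum over the proper ancestors of all possible values of $w$. By the chain rule, the left sides sum to $I(Y;w)$. The right sides sum to
$$\beta\bigl(H(w)+\lambda E\,\mathrm{depth}(w)\bigr)=\beta EK_w .$$
Let $p_w$ be the label distribution at $w$, and put
$$\Xi:=\beta K_w+\ln\frac1{p_w(Y)}\ \ge0 .$$
Then
$$E\,\Xi\le I(Y;w)+H(Y\mid w)=H(Y)\le\ln m .$$
By Markov's inequality, $\Xi\le(\rho+\beta\sigma)\ln m$ with probability at least $1-1/(\rho+\beta\sigma)$. On this event, either $w$ is easy or $p_w(Y)>m^{-\rho}$.

At an easy node, some index is acceptable for more than a $\kappa$ fraction of the queries. At any node, the label list contains every $j$ with $p_w(j)>m^{-\rho}$. Apply the refinement property to acceptance lists below the easy values of $w$, and to label lists below the other values. It follows that the tree answers at least the fraction
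$$b:=\kappa\left(1-\frac1{\rho+\beta\sigma}\right)$$
of its training set. The training error of the ensemble is therefore at most $e^{-bT}$, and (3) gives (5). ∎

**Training time.** Exact maximization of (4) is unnecessary. At each node, draw $\lceil\kappa^{-1}\ln(2n^2T)\rceil$ centers with the algorithm of Lemma 2, and try every radius around each. There are at most $2nT$ nodes. With probability at least $1-1/n$, this finds a ball with ratio at least $\beta$ wherever the proof needs one. Hence (5) also holds for a polynomial-time learner.

**Training set size and query time.** For error $\delta$, take $T=O(\log(1/\delta))$. Up to logarithmic factors, $m^\sigma(d+m^\rho)/\delta$ training queries then give query time
$$O\bigl(d(\log m+m^\rho)\log(1/\delta)\bigr).$$
Thus, as more training data become available, the guaranteed query time decreases polynomially until it is logarithmic. For approximation factor $2$, it becomes logarithmic at any $\sigma>16/9$.

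The result also has a worst-case consequence.

**Corollary 2.** *Let $k=1$ and $\sigma>1/\alpha^2$. For every corpus and every finite set of possible queries, there is a random index that answers each query in the set with probability at least $0.99$. It uses $O(dm^\sigma)$ real numbers and $O(\log m)$ distance computations per query. The constants depend only on $\varepsilon$ and $\sigma$.*

*Proof.* Take $\rho=0$ and a constant $T$ with $e^{-bT}\le0.01$. The bound on training error holds for every multiset of queries, and hence for every rational distribution on the set. There are only finitely many possible sets of answered queries, so the bound extends to all distributions by continuity. The minimax theorem gives the required distribution over ensembles. ∎

### 6.2 A matching lower bound

The next theorem allows the splits and the lists to depend on the corpus and the query distribution in any way.

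**Theorem 3.** *Let $k=1$, $\varepsilon>0$, $\sigma>0$, and $\rho\ge0$, with $\rho+\alpha^2\sigma<1$. Let $D=m^{o(1)}$. For each $m$, there are a corpus in dimension $\lceil\ln^2m\rceil$ and a query distribution with the following property.*

*Consider any ensemble of at most $D$ binary trees of depth at most $D$, with halfspace or ball splits. If it has at most $m^\sigma$ leaves in total and at most $m^\rho$ indices per leaf, then its error is $1-o(1)$.*

The boundary in Theorem 2 is therefore exact. Taking $\rho=0$ also shows that a tree with one index per leaf needs depth at least $(\alpha^{-2}-o(1))\log_2m$ to achieve constant recall. Since $\alpha\le2\varepsilon$, the depth in Theorem 1 is optimal up to a factor that depends only on the target recall.

## 7 Conclusion

For nearest neighbor labels, the informative splits that analyses of greedy trees usually assume can be proved to exist, for every distribution and in every dimension. As a result, the likelihood criterion gives the optimal order of depth. The gain ratio gives the optimal trade-off between the exponents of tree size and candidate set size.

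**Limitations.** The results are theoretical, and the constants in Lemma 2 are far too poor to guide an implementation. The ensemble results concern $k=1$, and Corollary 2 is an existence statement. Optimality refers to ensembles of $m^{o(1)}$ shallow trees. When $\rho>0$, structures that inspect polynomially many cells can use less space (Andoni et al., 2017). We do not claim optimal sample sizes or any guarantee for axis-aligned splits.

**Future research directions.** Three questions remain:

1. Does some greedy criterion achieve the whole hashing trade-off when polynomially many trees are allowed?
2. Does Lemma 2 hold for halfspaces when the queries are not normalized?
3. What is the correct power of $\mathrm{miss}(P)$ in Lemma 1?

## A Proofs

### Proof of Lemma 1

Put $\gamma:=E_g\Gamma(g)$ and $\delta:=\mathrm{miss}(P)/2$. We may assume $\delta>0$. We compare the truncated distance from a query to its own label with the truncated distance to an independent label.

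*Step 1: a coupling.* Given $X=x$, rank the corpus by distance from $x$. Since $p_j\le1/k$, the rank of $Y'\sim p$ stochastically dominates the rank of $Y$. We can therefore couple $Y$ and $Y'$, conditionally on $X$, so that
$$D:=\|X-c_Y\|\ \le\ D':=\|X-c_{Y'}\|$$
almost surely. Under this coupling, $Y'$ is still independent of $X$.

*Step 2: a center and a scale.* Call a support point $x$ *bad* if $1-p(A(x))\ge\delta$. By (1), bad points have probability at least $\delta$. For bad $x$, let $s(x)$ be the largest $s$ such that
$$p\{j:\|x-c_j\|\ge s\}\ge\delta .$$
Then $s(x)>(1+\varepsilon)r(x)$. The closed ball of radius $s(x)$ around $x$ has label mass greater than $1-\delta\ge1/2$, so any two of these balls intersect.

Rescale so that $1$ is a median of $s(X)$ given that $X$ is bad. Call a bad point *low* if $s(x)\le1$ and *high* if $s(x)\ge1$. Each kind has probability at least $\delta/2$. Move the origin to a low point. Every low point then satisfies $\|x\|\le2$ and $r(x)\le1$. These changes of coordinates affect neither $\Gamma$ nor $\mathrm{miss}(P)$.

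Call a label $j$ *far* if $\|c_j\|>6$, and set
$$L:=24/\varepsilon,\qquad w_j:=\min\{\|c_j\|,L\},\qquad \pi:=\sum_{j\text{ far}}p_j,\qquad W:=\sum_{j\text{ far}}p_jw_j\ge6\pi .$$
Let $\varphi(u):=\min\{|u|,L\}$ and $\Phi(u):=E\varphi(u\zeta)$, where $\zeta\sim N(0,1)$. The function $\Phi$ is increasing on $[0,\infty)$. For $0<u\le L$,
$$\Phi'(u)\ge E\bigl[|\zeta|;\,|\zeta|<1\bigr]>1/4 .$$
We will bound
$$\Sigma:=E[\Phi(D')-\Phi(D)]$$
from both sides. By Step 1, its integrand is nonnegative.

*Step 3: lower bounds on $\Sigma$.* If $X$ is low and $Y'=j$ is far, then $D\le1$ and $D'\ge w_j-2$. The integrand is then at least $(w_j-3)/4\ge w_j/8$. By independence,
$$\Sigma\ge\delta W/16 . \tag{6}$$
In particular, $\pi\le8\Sigma/(3\delta)$.

Next consider the event that $X$ is high, $D'\ge s(X)$, and neither $Y$ nor $Y'$ is far. Its probability is at least $\delta^2/2-2\pi$. On this event,
$$12\ge D'-D\ge\varepsilon D'/2\ge\varepsilon/2 .$$
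Thus $D'\le L$, and the integrand is at least $\varepsilon/8$. It follows that
$$\Sigma\ge\frac{\varepsilon\delta^2}{16}-\frac\pi4\ge\frac{\varepsilon\delta^2}{16}-\frac{2\Sigma}{3\delta},$$
and so
$$\Sigma\ge\varepsilon\delta^3/32 . \tag{7}$$

*Step 4: consequences of small gain.* Fix $g$. For labels with $p_j>0$, put
$$\Delta_j(\theta):=P\{\langle g,X\rangle\le\theta\mid Y=j\}-P\{\langle g,X\rangle\le\theta\}.$$
Pinsker's inequality gives, for every $\theta$,
$$\sum_jp_j\Delta_j(\theta)^2\le\Gamma(g)/2 . \tag{8}$$
The same bound holds for left limits.

Let $\omega\in(0,1)$, and take the quantiles of $\langle g,X\rangle$ at the multiples of $\omega/2$ in $(0,1)$. By monotonicity of distribution functions, $\|\Delta_j\|_\infty$ is at most $\omega/2$ plus the largest absolute value of $\Delta_j$ or its left limit at these quantiles. There are at most $4/\omega$ such values. By (8), Markov's inequality, and a union bound,
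$$p\{j:\|\Delta_j\|_\infty>\omega\}\le8\Gamma(g)/\omega^3 . \tag{9}$$

*Step 5: an upper bound on $\Sigma$.* Put $b_j:=\langle g,c_j\rangle$ and $\psi_j(\theta):=\varphi(\theta-b_j)-\varphi(\theta)$. Since $\Phi(\|x-c_j\|)=E_g\varphi(\langle g,x\rangle-b_j)$, integration by parts gives
$$\Sigma=E_g\,E\bigl[\psi_{Y'}(\langle g,X\rangle)-\psi_Y(\langle g,X\rangle)\bigr]=E_g\sum_jp_j\int\psi_j'(\theta)\Delta_j(\theta)\,d\theta .$$
The step function $\varphi'$ has jumps of absolute sizes $1,2,1$ at $-L,0,L$. Hence, almost everywhere,
$$|\psi_j'(\theta)|\le\sum_{v\in(-L,0,0,L)}\mathbb 1\{\theta-v\text{ lies between }0\text{ and }b_j\}.$$
Also, $\int|\psi_j'|\le4\min\{|b_j|,L\}$.

If $j$ is not far, then $\Pr_g\{|b_j|\ge|u|\}\le e^{-u^2/72}$. Apply the Cauchy–Schwarz inequality over $(g,j)$ for each fixed $\theta$, and use (8). These labels contribute at most
$$4\sqrt{\gamma/2}\int e^{-u^2/144}\,du\le61\sqrt\gamma .$$

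For the far labels, use $E_g\min\{|b_j|,L\}\le w_j$ when $\|\Delta_j\|_\infty\le\omega$, and use (9) otherwise. They contribute at most
$$4\omega W+32L\gamma/\omega^3 .$$

Take $\omega:=\delta/128$. By (6), $4\omega W\le\Sigma/2$. Together with (7), this gives
$$\frac{\varepsilon\delta^3}{64}\le\frac\Sigma2\le61\sqrt\gamma+\frac{C\gamma}{\varepsilon\delta^3}$$
for an absolute constant $C$. One of the last two terms is at least $\varepsilon\delta^3/128$. In either case, $\gamma$ is at least an absolute positive constant times $\varepsilon^2\delta^6$. ∎

### Proof of Lemma 2

Choose $\beta_1\in(\beta,\alpha^2)$ and $\eta\in(0,1)$ with $\beta_1(1+\eta)<\alpha^2$. Then choose $q_0\in(0,1/7)$ so small that
$$\alpha^2J-2-\beta_1\Bigl((1+\eta)(J+3)+\ln\tfrac1\eta+1\Bigr)\ge1\quad\text{for all }J\ge\ln\tfrac1{7q_0}. \tag{10}$$
Choose $\omega\in(0,1/4)$ with $h(2\omega)\le(1-\beta)h(q_0)/2$, and set
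$$t:=8\ln\frac1{q_0},\qquad K_1:=3+\frac4\varepsilon,\qquad K_2:=K_1\frac{2+\varepsilon}{\varepsilon},\qquad M:=K_2^{\lceil1/\omega\rceil}.$$
In this proof, a *constant* depends only on these parameters. We choose $\kappa$ last, and require in particular that $\kappa<\min\{q_0^2,q_0\omega\}$.

Among the closed balls centered at support points and having probability at least $q_0$, take one of minimum radius. Move its center to the origin.

Suppose that $P\{\|X\|\le R\}\ge q_0$. Since $\Pr\{Y'\in A(X)\}\le\kappa<q_0^2$, there are $x,x'$ of norm at most $R$ and an index $j\in\mathrm{NN}_k(x')\setminus A(x)$. Thus
$$(1+\varepsilon)r(x)<\|x-c_j\|\le2R+r(x')\le r(x)+4R .$$
It follows that $R>0$ and $r(x)<4R/\varepsilon$. By the Lipschitz property,
$$r(y)\le\|y\|+(K_1-2)R\qquad\text{for all }y. \tag{11}$$

In particular, the minimum radius is positive, and we rescale it to $1$. Every open unit ball centered at a support point now has probability less than $q_0$.

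**Case 1: $P\{\|X\|\le M\}<1/2$.** For some $R=K_2^i$ with $0\le i<\lceil1/\omega\rceil$, the annulus $R<\|x\|\le K_2R$ has probability at most $\omega$. Let $B$ be the closed ball of radius $R$ around the origin. Then $q_0\le P(B)<1/2$.

Call a label $j$ *inner* if $\|c_j\|\le K_1R$. By (11), all labels of points in $B$ are inner. The inner labels therefore have mass at least $q_0$.

Suppose that $\|x\|>K_2R$ and that $x$ has an inner label. Then $r(x)\ge\|x\|-K_1R$, and
$$\|x\|+K_1R\le(1+\varepsilon)(\|x\|-K_1R).$$
Hence every inner label is acceptable for $x$. Such points have total probability at most $\kappa/q_0\le\omega$.

The event that $Y$ is inner thus predicts $\mathbb 1_B(X)$ with error at most $2\omega$. By Fano's inequality,
$$\mathrm{gain}(B)\ge h(P(B))-h(2\omega)\ge\beta h(P(B))+\tfrac12(1-\beta)h(q_0).$$
This proves the claim if $\lambda_0\le(1-\beta)h(q_0)/2$.

**Case 2: $P\{\|X\|\le M\}\ge1/2$.** We first find an informative noisy observation of the query, and then round it to a ball.

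Let $\widetilde P$ have density proportional to $e^{-\|x\|^2/M^2}$ with respect to $P$. This density is at most $6e^{-\|x\|^2/M^2}$, and the conditional law of $Y$ given $X$ is unchanged. From now on, $(X,Y)\sim\widetilde P$. The fourth moment of $\|X\|$ is bounded by a constant. By (11) with $R=1$, so is the fourth moment of $r(X)$.

Let $G\sim N(0,I_d)$ be independent of $(X,Y)$, and define
$$Z_s:=\sqrt s\,X+G,\qquad Z:=Z_t,\qquad J:=I(X;Z).$$
We use the identity of Guo et al. (2005): for any $X$ with finite second moment and any $u\ge0$,
$$I(X;Z_u)=\frac12\int_0^uE\bigl\|X-E[X\mid Z_s]\bigr\|^2\,ds . \tag{12}$$
In particular, $I(X;Z_s)\le J\le tE\|X\|^2/2$ for $s\le t$.

*Step 1: $J$ is large.* Let $\phi_x$ be the density of $N(\sqrt t\,x,I_d)$, and let $\bar\phi:=E\phi_X$. By Jensen's inequality and the Cauchy–Schwarz inequality,
$$-J=2E\ln\sqrt{\frac{\bar\phi(Z)}{\phi_X(Z)}}\le2\ln\int\sqrt{\bar\phi}\;E\sqrt{\phi_X}\le\ln\int\Bigl(E\sqrt{\phi_X}\Bigr)^2=\ln Ee^{-t\|X-X'\|^2/8},$$
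where $X'$ is an independent copy of $X$. Since $\Pr\{\|X-X'\|<1\}\le6q_0$ and $e^{-t/8}=q_0$,
$$J\ge\ln\frac1{7q_0}. \tag{13}$$

*Step 2: an $\alpha^2$ fraction of this information concerns $Y$.* Fix $s\le t$. Given $Z_s$, draw $Y''$ from the conditional law of $Y$, independently of $(X,Y)$. Let $F$ be the event $\{Y''\in A(X)\}$.

Under the product of the marginals of $X$ and $Y''$, the event $F$ has probability at most $36\kappa$. Moreover, $I(X;Y'')\le I(X;Z_s)\le J$. Data processing applied to the indicator of $F$ gives, for $\kappa<1/36$,
$$\Pr(F)\le\frac{J+\ln2}{\ln(1/(36\kappa))}.$$
Both $J$ and $Er(X)^4$ are bounded by constants. By the Cauchy–Schwarz inequality, a sufficiently small $\kappa$ therefore ensures that
$$E\bigl[r(X)^2\mathbb 1_F\bigr]\le2/t\qquad\text{for all }s\le t. \tag{14}$$

Pointwise, we have
$$\|X-c_Y\|^2\le r(X)^2\le(1-\alpha)\|X-c_{Y''}\|^2+r(X)^2\mathbb 1_F .$$
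Write $E_s$ for expectation given $Z_s$. Write $\mathrm{Var}_s$ and $\mathrm{Cov}_s$ for the traces of the corresponding covariance matrices. Then
$$\begin{aligned}2\,\mathrm{Cov}_s(X,c_Y)&=E_s\|X-c_{Y''}\|^2-E_s\|X-c_Y\|^2\\&\ge\alpha\bigl(\mathrm{Var}_sX+\mathrm{Var}_s\,c_Y\bigr)-E_s\bigl[r(X)^2\mathbb 1_F\bigr].\end{aligned}$$
On the other hand, with $\widehat X:=E[X\mid Y,Z_s]$,
$$2\,\mathrm{Cov}_s(X,c_Y)=2\,\mathrm{Cov}_s(\widehat X,c_Y)\le\alpha^{-1}\mathrm{Var}_s\widehat X+\alpha\,\mathrm{Var}_s\,c_Y .$$
Combining these inequalities and using (14), we get
$$E\,\mathrm{Var}_s\widehat X\ge\alpha^2E\,\mathrm{Var}_sX-2/t .$$
The left side equals $E\|X-E[X\mid Z_s]\|^2-E\|X-\widehat X\|^2$. Apply (12) once unconditionally and once conditionally on $Y$. Since $Z$ is independent of $Y$ given $X$,
$$I(Y;Z)=I(X;Z)-I(X;Z\mid Y)\ge\alpha^2J-1 . \tag{15}$$

*Step 3: rounding to a ball.* Given $Z=z$, the law of $(X,Y)$ has density
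$$f_z(x)\ \propto\ \exp\bigl(-\|x\|^2/M^2-\|z-\sqrt t\,x\|^2/2\bigr)$$
with respect to the original distribution $P$. This is a decreasing function of the distance from $x$ to $\sqrt t\,z/(t+2/M^2)$.

Draw $U$ uniformly from $(0,f_Z(X))$, and let $B:=\{x:f_Z(x)\ge U\}$. The set $B$ is a ball. Given $Z$, the triple $(X,Y,U)$ has density $\mathbb 1\{0<u<f_Z(x)\}$ with respect to the product of $P$ and Lebesgue measure. Two facts follow:

- Given $(Z,U)$, the pair $(X,Y)$ has law $P(\,\cdot\mid X\in B)$.
- Given $Z$, the density of $U$ at its realized value is $P(B)$.

Let $p_B$ be the label distribution under $P(\,\cdot\mid X\in B)$, and define
$$\Lambda:=\ln\frac1{P(B)},\qquad \Psi:=\mathrm{KL}(p_B\,\|\,p).$$
We have $0\le\Psi\le\Lambda$, because $p_B\le p/P(B)$. The first fact and (15) give
$$E\Psi\ge I(Y;Z,U)\ge\alpha^2J-1 . \tag{16}$$

By the second fact, $E\Lambda$ is the conditional differential entropy of $U$ given $Z$. Comparison with the probability density $\eta(1+u)^{-1-\eta}$ on $(0,\infty)$ gives
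$$E\Lambda\le\ln(1/\eta)+(1+\eta)E\ln(1+U).$$
Now $\ln(1+U)\le\ln f_Z(X)+1/f_Z(X)$. Moreover, $E[1/f_Z(X)]=1$, and
$$E\ln f_Z(X)=J+\mathrm{KL}(\widetilde P\,\|\,P)\le J+\ln6 .$$
Therefore
$$E\Lambda\le(1+\eta)(J+3)+\ln(1/\eta). \tag{17}$$

*Step 4: excluding balls of very small probability.* By the second fact, the event $\{\Lambda>y,\ U\le e^{y/2}\}$ has probability at most $e^{-y/2}$. Thus
$$\Pr\{\Lambda>y\}\le e^{-y/2}+\Pr\{\ln f_Z(X)>y/2\}.$$
Furthermore,
$$\ln f_Z(X)\le\ln6+\frac t2\|X\|^2+\sqrt t\,\langle G,X\rangle+\ln\frac{\phi_0(Z)}{\bar\phi(Z)} .$$
By Markov's inequality, the last term exceeds $y$ with probability at most $e^{-y}$. The other terms have second moments bounded by constants. Hence $E\Lambda^2\le\Lambda_0$ for some constant $\Lambda_0\ge1$, and so
$$E[\Psi;\Lambda>\Lambda_0]\le E[\Lambda;\Lambda>\Lambda_0]\le1 .$$
Together with (10), (13), (16), and (17), this yields
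$$E\Bigl[\bigl(\Psi-\beta_1(\Lambda+1)\bigr)\mathbb 1\{\Lambda\le\Lambda_0\}\Bigr]\ge1 .$$
The integrand is at most $\Lambda_0$, so it is positive with probability at least $1/\Lambda_0$.

When it is positive, $q:=P(B)\ge e^{-\Lambda_0}$, and
$$\mathrm{gain}(B)\ge q\Psi\ge\beta_1\,q\ln(e/q)\ge\beta h(q)+(\beta_1-\beta)e^{-\Lambda_0}.$$
The last step uses $q\ln(e/q)\ge\max\{h(q),q\}$. This proves the claim if $\lambda_0\le(\beta_1-\beta)e^{-\Lambda_0}$.

Finally, the construction is algorithmic. The origin, the scale, and the applicable case are found by sorting pairwise distances. In Case 1, output the origin. In Case 2, sample $X$ and $G$, and output $\sqrt t\,Z/(t+2/M^2)$. Requiring also that $\kappa\le1/\Lambda_0$ completes the proof. ∎

### Proof of Theorem 3

Choose $a\in(\alpha,1)$ with $\rho+a^2\sigma<1$. Let $d:=\lceil\ln^2m\rceil$, and let $\nu$ be the standard Gaussian measure on $\mathbb R^d$. Draw the corpus points independently from $\nu$. The query is
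$$X:=ac_J+\sqrt{1-a^2}\,G,$$
where $J$ is a uniform index and $G\sim\nu$ is independent.

We have $\|X-c_J\|^2\sim2(1-a)\chi_d^2$, whereas $\|X-c_j\|^2\sim2\chi_d^2$ for $j\ne J$. Also, $(1+\varepsilon)^2(1-a)<1$. Chi-squared concentration, a union bound, and Markov's inequality show that, with probability $1-o(1)$, the corpus has two properties:

- $\|c_j\|^2\le2d$ for every $j$;
- $A(X)=\{J\}$ with probability $1-o(1)$ over the query.

It remains to bound the probability that $J$ is a candidate.

*Step 1: finitely many cells.* A class of VC dimension $v$ has a $\delta$-cover of size $(C/\delta)^v$ under any probability measure, where $C$ is an absolute constant (Haussler, 1995). Hence there is a fixed family of $e^{O(d^3)}$ splits that approximates every halfspace and ball to within $\nu$-measure $e^{-d^2}$.

Given the corpus and $J=j$, the density of $X$ with respect to $\nu$ is at most
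$$(1-a^2)^{-d/2}e^{\|c_j\|^2/2}=e^{O(d)} .$$
Replacing every split by its approximation therefore changes the output with probability at most $m^\sigma e^{O(d)-d^2}=o(1)$. Since the depth is at most $D$, we may assume that all cells belong to a fixed family $\mathcal R$ with $\ln|\mathcal R|=m^{o(1)}$.

*Step 2: a fixed cell.* For $R\in\mathcal R$, put
$$f_R(y):=\Pr\{ay+\sqrt{1-a^2}\,G\in R\}.$$
Cells of measure zero can be ignored. Gaussian hypercontractivity (Nelson, 1973) states that $\|f_R\|_{1+s}\le\|\mathbb 1_R\|_{1+a^2s}$ for $s>0$, with norms taken under $\nu$. Equivalently,
$$E_\nu f_R^{1+s}\le\nu(R)^{1+s'},\qquad s':=\frac{(1-a^2)s}{1+a^2s}\in(0,s).$$

For a small $\xi>0$, set
$$\theta_0:=m^{1-\rho-\sigma-\xi},\qquad \theta_1:=m^{1-\rho-\xi}>1,\qquad \tau_R:=\max\{\theta_0,\theta_1\nu(R)\}.$$
Since $\tau_R^s\ge\theta_0^{s-s'}(\theta_1\nu(R))^{s'}$,
$$E_\nu[f_R;\,f_R\ge\tau_R]\le\nu(R)\,m^{(s-s')\sigma-s(1-\rho-\xi)}\le\nu(R)\,m^{-\xi}. \tag{18}$$
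For the last inequality, first choose $s$ small and then $\xi$ small. This is possible because $(s-s')/s\to a^2$ as $s\to0$, and $a^2\sigma<1-\rho$.

*Step 3: all cells at once.* If $W_j\in[0,b]$ are independent, then
$$\Pr\Bigl\{\sum_jW_j>2\sum_jEW_j+by\Bigr\}\le e^{-y}.$$
This follows from Markov's inequality and the bound $e^u\le1+2u$ on $[0,1]$. Apply it with $b=\theta_1\nu(R')$ and $y=\ln(m|\mathcal R|^2)$, and use (18). With probability at least $1-1/m$, all pairs $R\subseteq R'$ in $\mathcal R$ satisfy
$$\frac1m\sum_jf_R(c_j)\,\mathbb 1\{\tau_R\le f_R(c_j)\le\theta_1\nu(R')\}\le m^{-\xi+o(1)}\nu(R'). \tag{19}$$
Fix a corpus that satisfies (19) and the two properties above.

*Step 4: counting successes.* Consider any ensemble as in the theorem. An *entry* is a leaf $R$ together with an index $j$ in its list. It succeeds when $J=j$ and $X\in R$, which has probability $f_R(c_j)/m$.

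Entries with $f_R(c_j)<\theta_0$ contribute at most $m^{\sigma+\rho}\theta_0/m=m^{-\xi}$.

Entries with $f_R(c_j)<\theta_1\nu(R)$ contribute at most $Dm^\rho\theta_1/m=Dm^{-\xi}$, because the leaves of each tree have total $\nu$-measure one.

For any remaining entry, let $R_1$ be the first cell on the path to $R$ with $f_{R_1}(c_j)\ge\theta_1\nu(R_1)$. It is not the root, since $\theta_1>1$. If $R_1'$ is its parent, then
$$\tau_{R_1}\le f_{R_1}(c_j)\le f_{R_1'}(c_j)<\theta_1\nu(R_1').$$
Success of the entry implies $J=j$ and $X\in R_1$. The probability that any remaining entry succeeds is therefore at most the sum of the left side of (19) over all child–parent pairs. In this sum, the parent measures add up to at most $2D^2$.

Altogether, $J$ is a candidate with probability at most $m^{-\xi+o(1)}+o(1)=o(1)$. ∎
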